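\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\infl}{\rightsquigarrow}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mlocal}{\mathcal{M}_{\mathrm{local}}}
\newcommand{\Lp}{\mathcal{L}^+}
\newcommand{\sloc}{s_{\mathrm{local}}}
\newcommand{\chr}{\operatorname{chr}}
\newcommand{\bX}{\mathbf{X}}

\title{On the Cost of Closing the Universe in Binary Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ibeling and Icard's completeness theorems for causal influence build models containing variables that the given formula does not mention. We determine how many such spare variables are needed, for deterministic recursive structural equation models with binary variables. For formulas in $n$ variables the worst case is $\lceil \log_2\log_2 n-1+o(1)\rceil$, where the original construction uses quadratically many. For temporally local models it is $n^2/2-n\log_2 n+O(n)$. We also show that for every fixed $k\ge 0$ it is $\mathsf{NEXP}$-complete to decide whether a directed graph is the influence relation, among its vertices, of a binary model with at most $k$ further variables. In the open universe, the same question asks only whether the graph is acyclic.
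\end{abstract}

\section{Introduction}\label{intro}

A causal description names some variables and passes over the rest. Does it matter how many it passes over? For claims about the outcomes of particular interventions it does not, since unnamed variables can be absorbed into the equations of the named ones. Claims of \emph{influence} are different. We write $X\infl Y$ when there is some context in which changing $X$ changes $Y$, and that context may involve variables we have never named.

Suppose, for example, that $X$ influences $Y$ and $Y$ influences $Z$, but $X$ does not influence $Z$. If these three binary variables are all there is, the description is contradictory: $Y$ must copy or negate $X$, and $Z$ must copy or negate $Y$. One more variable $H$ removes the contradiction, through the equations $Y=X\land H$ and $Z=Y\land\lnot H$.

\citet{II} axiomatize conditionals and influence over an infinite supply of binary variables. Their system $\mathsf{AX}^+$ requires of influence only that it be acyclic and include whatever the conditionals witness. Adding transitivity gives the logic of \emph{local} models, in which each variable reads only the preceding time step. Both completeness proofs draw on the infinite supply. For a formula in $n$ variables, the first introduces $\Theta(n^2)$ \emph{spare} variables and the second $O(n^3)$.

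Our aim is to find out how far these two theorems can be improved, that is, how open the universe has to be. We work in the same setting of deterministic, recursive models with binary variables. For $\mathsf{AX}^+$, the number of spare variables needed in the worst case is
\[
\lceil \log_2\log_2 n-1+o(1)\rceil
\]
(Thm.~\ref{thm:spare}). This fixes the exact integer unless $\log_2\log_2 n$ is within $o(1)$ of a whole number. The lower bound comes from triangle-free graphs of large chromatic number, and the upper bound shows that these are essentially the worst case. For local models the answer is far larger, namely $n^2/2-n\log_2 n+O(n)$ (Thm.~\ref{thm:local}).

We then ask what becomes of the logic when the supply is fixed. One might hope that a few further graphical conditions, such as the one suggested by the example, would characterize the possible patterns of influence. We show that for every fixed $k\ge0$, recognizing the graphs that can be realized with $k$ spare variables is $\mathsf{NEXP}$-complete (Thm.~\ref{thm:nexp}). The input is just a graph, with no conditionals, equations or probabilities. In particular, and with no unproved complexity assumption, the influence graphs of finite binary models have no characterization checkable in polynomial time. Yet about $\log_2\log_2 n$ spare variables make every acyclic graph on $n$ vertices realizable.

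\section{Models and Influence Graphs}

Throughout, variables take values in $\{0,1\}$ and logarithms are to base $2$. A DAG is a finite directed acyclic graph. Triangles and the chromatic number $\chr(G)$ refer to its underlying undirected graph.

\subsection{Structural Equation Models}\label{sec:sems}

\begin{definition}[Model]
A \emph{model on} a finite set $V$ consists of a time map $t:V\to\mathbb N$ and functions $f_X:\{0,1\}^V\to\{0,1\}$ for $X\in V$, where $f_X$ depends only on variables of time less than $t(X)$. It is \emph{local} if each $f_X$ depends only on variables of time $t(X)-1$. An \emph{intervention} is a partial assignment, and the variables in its domain are \emph{held}. Its \emph{solution} is the unique assignment $v$ that extends it and has $v(X)=f_X(v)$ for every $X$ not held.
\end{definition}

\begin{definition}[Influence]
A \emph{toggle of $X$} is the pair of solutions of two interventions that have the same domain and differ exactly at $X$. It \emph{changes} the variables on which the two solutions differ. For $X\ne Y$, we write $X\infl Y$ if some toggle of $X$ changes $Y$.
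\end{definition}

The open-universe classes $\M$ and $\Mlocal$ of \citet{II} are the analogues over a countably infinite set $\chi$, with computable time maps and uniformly computable equations. We need only a few facts about them. Solutions of finite interventions exist, are unique, and are built up in time order. Influence goes forward in time, and in $\Mlocal$ it is transitive (the soundness half of their Thm.~4). A finite model becomes a member of $\M$, or of $\Mlocal$ if it is local, when padded with constants that no equation reads.

In a finite model, say $f_Y$ is \emph{sensitive to $X$ at $v$} if flipping $v(X)$ changes $f_Y(v)$. Call $X$ a \emph{parent} of $Y$ if this happens at some $v$. Let $I(Y)=\{X:X\infl Y\}$. We also write $I(Y)$ for the in-neighbors of $Y$ in a graph. Two observations will be used often.
\begin{itemize}
\item[(P1)] Every parent of $Y$ influences $Y$, as we see by holding all variables but $Y$. So $f_Y$ depends only on $I(Y)$.
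\item[(P2)] If a toggle of $X$ changes $Y\neq X$, then $Y$ is not held and the toggle changes a parent of $Y$. So influence requires a path of parents. Moreover, if $X\infl Y$ and no $Z$ satisfies $X\infl Z\infl Y$, then $X$ is a parent of $Y$.
\end{itemize}

The example of \S\ref{intro} is an instance of the following principle.

\begin{lemma}[Exclusion]\label{lem:excl}
In a finite model, suppose $f_Y$ is sensitive to $W$ at $v$. Then $f_W$ is constant on the assignments that agree with $v$ on $I(W)\cap I(Y)$.
\end{lemma}
\begin{proof}
Suppose two such assignments give different values. By (P1) we may assume that both agree with $v$ outside $I(W)\setminus I(Y)$. Passing from one to the other a coordinate at a time, we find an assignment $u$ agreeing with $v$ on $I(Y)$, at which $f_W$ is sensitive to some $X\notin I(Y)$. Note that $t(X)<t(W)<t(Y)$. Hold everything but $W$ and $Y$ at $u$, and toggle $X$. This changes $W$, and both solutions agree with $v$ on $I(Y)\setminus\{W\}$. So it changes $Y$, contradicting $X\notin I(Y)$.
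\end{proof}

We also use the standard operation of marginalization (see, e.g., \citealt{Bongers}).

\begin{lemma}\label{lem:marg}
Let $M$ be finite or in $\M$, and let $V$ be a finite set of its variables. For $Y\in V$, let $g_Y(x)$ be the value of $Y$ when $V\setminus\{Y\}$ is held at $x$. These functions form a model on $V$, the \emph{marginal}, whose solutions agree with those of $M$ for all interventions within $V$. In particular, every influence in the marginal is an influence in $M$.
\end{lemma}
\begin{proof}
Since solutions are built in time order, $g_Y$ depends only on variables earlier than $Y$. Let $v$ be the solution in $M$ of an intervention within $V$ that does not hold $Y$. Then $v$ is also the solution when all of $V\setminus\{Y\}$ is held at $v$, so $v(Y)=g_Y(v)$. Hence the restriction of $v$ to $V$ is the solution in the marginal.
\end{proof}

\subsection{Spare Variables as Switches}

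\begin{definition}[Realization]
A DAG $G$ on $V$ is \emph{$k$-realizable} if some model on $V$ and at most $k$ further variables has $G$ as its influence relation within $V$. It is \emph{closed} if it is $0$-realizable. The \emph{cover number} $\rho(G)$ is the least $q\ge1$ such that $G$ is a union of $q$ closed graphs on $V$.
\end{definition}

A graph with one arc is closed, so $\rho(G)$ is finite. Spare variables can act as switches among closed graphs, as they do in the proofs of \citet{II}. They can also transmit influence from one named variable to another. The next result shows that this second use gains nothing once a graph is repeated often enough.

\begin{proposition}\label{prop:switch}
Let $G$ be a DAG and $k\ge0$.
\begin{itemize}
\item[(a)] Let $M_\tau$, for $\tau\in\{0,1\}^k$, be models on the vertices of $G$ whose influence graphs have union $G$. Then some model with $k$ spare variables realizes $G$ and agrees with $M_{0\cdots0}$ under all interventions on the vertices of $G$.
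\item[(b)] The disjoint union of $6^k$ copies of $G$ is $k$-realizable iff $\rho(G)\le2^k$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Add $k$ variables with constant equation $0$, and let every vertex use its equation from $M_\tau$ when they have values $\tau$. Place them first in time, followed by a topological order of $G$; this is admissible by (P1). A toggle of a vertex does not change the new variables, so it is a toggle in a single $M_\tau$. Conversely, every $M_\tau$ is obtained by holding them at $\tau$.

(b) Disjoint unions of closed graphs are closed, so ``if'' follows from (a). For the converse, let $M$ realize the copies, with vertex sets $V_1,\dots,V_{6^k}$ whose union is $V$. Let $H$ be its set of spare variables, padded so that $|H|=k$. By (P1), for $Y\in V_c$ the equation $f_Y$ reads only $V_c\cup H$.

For each of the $3^k$ interventions $\sigma$ within $H$, replace the equations of the held variables by the corresponding constants and take the marginal on $V$. Call its equations $g^\sigma_Y$. By Lem.~\ref{lem:marg} and (P1), $g_Y^\sigma$ reads only $V_c$ when $Y\in V_c$, so the marginal splits into models $M^\sigma_c$ on the sets $V_c$. Every toggle of a vertex in $M$ acts on $H$ by some $\sigma$. Hence the $c$-th copy of $G$ is the union, over all $\sigma$, of the influence graphs of the $M^\sigma_c$.

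For $x\in\{0,1\}^V$, let $h^\sigma(x)$ be the values taken by $H$ when $\sigma$ is applied and $V$ is held at $x$. Holding $Y$ does not affect variables earlier than $Y$, so
\begin{equation}\label{eq:marg}
g_Y^\sigma(x)=f_Y(x,h^\sigma(x)).
\end{equation}
In particular $g_Y^\tau(x)=f_Y(x,\tau)$ for each total assignment $\tau\in\{0,1\}^H$.

Call $c$ \emph{bad for $\sigma$} if there is no total $\tau$ for which $M_c^\sigma$ and $M_c^\tau$ have the same equations. Suppose $2^k$ copies are bad for $\sigma$, and label them $c_\tau$ by the total assignments. For each $\tau$, choose $Y_\tau\in V_{c_\tau}$ and an assignment $x_\tau$ to $V_{c_\tau}$ with $g^\sigma_{Y_\tau}(x_\tau)\ne f_{Y_\tau}(x_\tau,\tau)$. The $x_\tau$ have disjoint domains, so they have a common extension $x$. Taking $\tau=h^\sigma(x)$ contradicts \eqref{eq:marg}.

Thus at most $3^k(2^k-1)<6^k$ copies are bad for some $\sigma$. Any other copy $c$ is the union of the influence graphs of the $2^k$ models $M_c^\tau$ with $\tau$ total.
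\end{proof}

\section{The Logic of Influence in a Bounded Universe}

\subsection{Syntax and Semantics}

The language $\Lp$ of \citet{II} consists of Boolean combinations of atoms $X\infl Y$ and conditionals $[\alpha]\beta$. Here $\alpha$ is a finite intervention and $\beta$ is a propositional formula in the variables, and the conditional is true if the solution of $\alpha$ satisfies $\beta$. Let $\chi_\varphi$ be the set of variables in $\varphi$. The other variables of a finite model of $\varphi$ are \emph{spare}.

\begin{definition}
Let $s(n)$ be the least $k$ such that every $\varphi\in\Lp$ with $|\chi_\varphi|\le n$ that is satisfiable in $\M$ has a finite model with at most $k$ spare variables. Define $\sloc(n)$ in the same way from $\Mlocal$ and finite local models.
\end{definition}

By Thms.~3 and 4 of \citet{II}, satisfiability in $\M$ is consistency with $\mathsf{AX}^+$, and satisfiability in $\Mlocal$ is consistency with $\mathsf{AX}^+$ plus transitivity. So $s(n)$ and $\sloc(n)$ are exactly the supplies of spare variables at which these systems become complete for formulas in at most $n$ variables.

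For a DAG $G$ with at least two vertices, let $\delta_G$ be the conjunction of $X\infl Y$ over its arcs and $\lnot(X\infl Y)$ over all other ordered pairs of distinct vertices. This formula is satisfiable by Prop.~\ref{prop:switch}(a).

\subsection{General Models}

We first determine the largest possible cover number. An \emph{arc coloring} of a DAG is a coloring of its arcs with no monochromatic directed path of two arcs. Part (b) below is classical \citep{HE,PR}, and we include its short proof.

\begin{lemma}\label{lem:arc}
Let $G$ be a DAG and $q\ge1$.
\begin{itemize}
\item[(a)] If $G$ has an arc $q$-coloring then $\rho(G)\le q$. If $G$ is triangle-free, the converse holds.
\item[(b)] If $G$ has an arc $q$-coloring then $\chr(G)\le2^q$. If $\chr(G)\le\binom{q}{\lfloor q/2\rfloor}$ then $G$ has an arc $q$-coloring.
\end{itemize}
\end{lemma}
\begin{proof}
(a) A graph with no directed path of two arcs is closed: let each vertex be the disjunction of its in-neighbors. Conversely, consider a model whose influence graph is triangle-free. If $W\infl Y$, then $W$ is a parent of $Y$ by (P2), and $I(W)\cap I(Y)=\varnothing$. By Lem.~\ref{lem:excl}, $f_W$ is constant, so nothing influences $W$. Coloring each arc of $G$ by a member of the cover that contains it therefore gives an arc coloring.

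(b) Given an arc coloring, label each vertex $Y$ by the set $C_Y$ of colors entering it. The color of an arc $(X,Y)$ lies in $C_Y\setminus C_X$, so adjacent vertices have different labels. Conversely, given a proper vertex coloring by $\lfloor q/2\rfloor$-subsets $C_Y$ of $\{1,\dots,q\}$, color $(X,Y)$ by any element of $C_Y\setminus C_X$.
\end{proof}

Arc colorings alone cover any $n$-vertex DAG by about $\log n$ closed graphs. We can halve this. When the ends of an arc have many common in-neighbors, these can serve as switches, and the remaining arcs form a graph of small chromatic number.

\begin{theorem}\label{thm:cover}
The maximum of $\rho(G)$ over DAGs with at most $n$ vertices is $\frac12\log n+O(\log\log n)$.
\end{theorem}
\begin{proof}
\citet{Kim} proved that for some $c>0$ and all large $n$ there is a triangle-free graph on $n$ vertices with chromatic number at least $c\sqrt{n/\log n}$. Orient it acyclically. Lem.~\ref{lem:arc} gives $\rho(G)\ge\log\chr(G)$, which is the lower bound.

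For the upper bound let $\ell=\lceil5\log n\rceil$. Call an arc $(W,Y)$ of $G$ \emph{rich} if $|I(W)\cap I(Y)|\ge2\ell$, and \emph{poor} otherwise.

\emph{Two closed subgraphs cover the rich arcs.} Give each vertex $Y$ a side $a_Y\in\{0,1\}$ and a key $\kappa_Y\in\{0,1\}^V$, all uniformly and independently. Say that $Z\in I(W)\cap I(Y)$ \emph{separates} $(W,Y)$ if $a_Z\ne a_Y$ and $\kappa_W(Z)\ne\kappa_Y(Z)$. For a fixed arc these events are independent, each with probability $1/4$. By considering two disjoint sets of $\ell$ common in-neighbors, we see that a rich arc has fewer than two separators with probability at most $2(3/4)^\ell<2/n^2$. There are fewer than $n^2/2$ arcs, so we may fix sides and keys for which every rich arc has two separators.

For $j\in\{0,1\}$ define a model $M_j$ as follows. Vertices on side $j$ are \emph{active}. The others are \emph{passive} and have constant equation $0$. For active $Y$, let $P(Y)$ consist of its passive in-neighbors and the tails of the rich arcs entering it. Put $f_Y(v)=1$ iff $v$ agrees with $\kappa_Y$ on $P(Y)$. The parents of $Y$ are exactly $P(Y)$, so every rich arc is an influence in $M_0$ or $M_1$.

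We claim that only parents have influence in $M_j$, so that its influence graph is contained in $G$. Suppose a toggle of $X$ changes $Y\ne X$. Then $Y$ is active. If $X\notin P(Y)$, the toggle changes some $W\in P(Y)$ with $W\ne X$. Neither $W$ nor $Y$ is held, so $W$ is active and $(W,Y)$ is rich. Choose a separator $Z\ne X$ of this arc. It is passive, so it belongs to $P(W)\cap P(Y)$ and has the same value $z$ in both solutions. Since $W=1$ in one solution, $z=\kappa_W(Z)$. Since $Y=1$ in one solution, $z=\kappa_Y(Z)$. This is a contradiction.

\emph{The poor arcs have small chromatic number.} We use the neighborhood coloring idea of \citet{Wigderson}. Let $T$ be a set of tails of poor arcs entering one vertex. Each member of $T$ has fewer than $2\ell$ in-neighbors in $T$, so $T$ can be colored greedily, in topological order, with $2\ell$ colors. Put $d=\lceil\sqrt{2\ell n}\,\rceil$. While some vertex receives poor arcs from at least $d$ uncolored vertices, color those with $2\ell$ fresh colors. This uses at most $2\ell n/d\le d$ colors. Each remaining vertex receives poor arcs from fewer than $d$ remaining vertices, so $d$ more colors finish a proper coloring of the graph of poor arcs.

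Since $\binom q{\lfloor q/2\rfloor}\ge2^q/(q+1)$, Lem.~\ref{lem:arc} now covers the poor arcs by $\log(2d)+O(\log\log n)=\frac12\log n+O(\log\log n)$ closed subgraphs.
\end{proof}

\begin{theorem}\label{thm:spare}
There is a sequence $\varepsilon_n=O(\log\log n/\log n)$ such that, for binary models and all large $n$,
\[
\lceil\log\log n-1-\varepsilon_n\rceil\;\le\; s(n)\;\le\;\lceil\log\log n-1+\varepsilon_n\rceil .
\]
The lower bound holds already for the formulas $\delta_G$.
\end{theorem}
\begin{proof}
Let $M\in\M$ satisfy $\varphi$, where $|\chi_\varphi|\le n$, and let $G$ be its influence relation within $\chi_\varphi$. Put $k=\lceil\log(\rho(G)+1)\rceil$. Apply Prop.~\ref{prop:switch}(a), taking $M_{0\cdots0}$ to be the marginal of $M$ on $\chi_\varphi$ and letting the other models cover $G$. By Lem.~\ref{lem:marg} the union of their influence graphs is $G$. The resulting model agrees with $M$ on all conditionals and influence atoms over $\chi_\varphi$, so it satisfies $\varphi$. Thm.~\ref{thm:cover} gives the upper bound.

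For the lower bound, let $k$ be least such that every DAG with at most $n$ vertices is $k$-realizable. Then $k\le s(n)$, so $6^k\le(\log n)^{O(1)}$. By Prop.~\ref{prop:switch}(b), every DAG with $\lfloor n/6^k\rfloor$ vertices has cover number at most $2^k$. By Thm.~\ref{thm:cover}, $2^k\ge\frac12\log n-O(\log\log n)$. Take logarithms and use that $k$ is an integer.
\end{proof}

For large $N$, it follows that a formula valid in all models on a fixed set of $N$ variables is either derivable in $\mathsf{AX}^+$ or mentions all but at most $\log\log N$ of them. Otherwise its negation would be satisfiable and would leave enough variables unmentioned to build a model.

\subsection{Local Models}

In a local model, spare variables must also carry information from one time step to the next. This cost dominates.

\begin{theorem}\label{thm:local}
For binary local models, $\sloc(n)=n^2/2-n\log n+O(n)$.
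\end{theorem}
\begin{proof}
Assume $n$ is large and let $\ell=\lceil\log n\rceil$.

\emph{Lower bound.} Put $m=n-1-\ell$ and fix a surjection $a:\{0,1\}^\ell\to\{1,\dots,m\}$. Consider the equations $X_1=0$, $X_j=X_{j-1}$ for $1<j<n$, and
\[
X_n=X_{a(X_{m+1},\dots,X_{n-1})}.
\]
Let $\varphi$ be the (exponentially long) conjunction of conditionals specifying the solution of every intervention on these variables. It has a local model, obtained by giving $X_j$ time $j$ and passing values forward along chains of copies.

In any finite local model of $\varphi$ we have $t(X_1)<\dots<t(X_{n-1})$ and $t(X_m)<t(X_n)$. Fix $i\le m$, so that $X_i$ is the only named variable of time $t(X_i)$. Hold $X_1,\dots,X_{n-1}$, with $X_i,\dots,X_m$ at $0$. The values of the spare variables of time $t(X_i)$ are a function of the values $x_1,\dots,x_{i-1}$. By locality, they and $x_{m+1},\dots,x_{n-1}$ determine $X_n$. Any two settings of $x_1,\dots,x_{i-1}$ give different values of $X_n$ for some $x_{m+1},\dots,x_{n-1}$. So the function is injective, and there are at least $i-1$ spare variables of time $t(X_i)$. The total is at least $m(m-1)/2=n^2/2-n\log n-O(n)$.

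\emph{Upper bound.} Let $M\in\Mlocal$ satisfy $\varphi$. Extend $\chi_\varphi$ to a set $\{X_1,\dots,X_n\}$, listed in nondecreasing time; this costs at most $n$ spare variables. Write $i\prec j$ if $X_i\infl X_j$ in $M$, and recall that $\prec$ is transitive. Let $g_j$ be the marginal equation of $X_j$, and put
\[
\hat g_j(z,x_1,\dots,x_{j-1})=\begin{cases}g_j(x_1,\dots,x_{j-1}),&z=0,\\ \bigvee_{i\prec j}x_i,&z=1.\end{cases}
\]
This depends on $x_i$ only if $i\prec j$.

We build a local model with $X_j$ at time $j$ and a switch $Z_j$, with constant equation $0$, at time $j-1$. Put $m=n-\ell$. At each time $i\le m$ we keep copies of $X_1,\dots,X_{i-1}$, each read from the preceding time. For $j\le m+1$, the variable $X_j$ evaluates $\hat g_j$ on $Z_j$ and the values available at time $j-1$.

After time $m$ we store truth tables in place of copies. For $m<i<j\le n$, the table $T_{i,j}$ consists of one variable of time $i$ for each tuple $(z,x_i,\dots,x_{j-1})$. That entry is to hold $\hat g_j(z,X_1,\dots,X_{i-1},x_i,\dots,x_{j-1})$. The entries of $T_{m+1,j}$ are computed directly from time $m$. For $i>m+1$, the entry $(z,x_i,\dots,x_{j-1})$ of $T_{i,j}$ copies the entry $(z,x_{i-1},x_i,\dots,x_{j-1})$ of $T_{i-1,j}$. Here $x_{i-1}$ is the value of $X_{i-1}$ if $i-1\prec j$, and is $0$ otherwise. For $j>m+1$, the variable $X_j$ copies the entry $(Z_j,x_{j-1})$ of $T_{j-1,j}$, with the same convention.

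Under interventions on the $X_j$ all switches are $0$, so the conditionals agree with those of $M$. A path of parents from $X_i$ to $X_j$ that meets no other $X_h$ exists only if $i\prec j$. By (P2) and transitivity, every influence among the $X_j$ therefore belongs to $\prec$. Conversely, if $i\prec j$, hold $Z_j$ at $1$ and every $X_h$ with $h\ne i,j$ at $0$. Then toggling $X_i$ changes $X_j$. So the model satisfies $\varphi$.

There are $m(m-1)/2$ copies and $n$ switches. The number of table entries is $\sum_{m<i<j\le n}2^{j-i+1}\le2^{\ell+2}\le8n$. The total is $n^2/2-n\log n+O(n)$.
\end{proof}

\subsection{Complexity}

We now drop locality and show that $k$-realizability is $\mathsf{NEXP}$-complete for each fixed $k$. Most of the work lies in the case $k=0$.

We reduce from dependency quantified Boolean formulas. An instance $\Phi$ consists of a set $\bX$ of universal variables, existential variables $y$ with dependency sets $\bX_y\subseteq\bX$, and a propositional matrix. It is \emph{true} if there are functions $y(x)$, each depending only on $\bX_y$, that satisfy the matrix for every $x\in\{0,1\}^{\bX}$. Deciding truth is $\mathsf{NEXP}$-complete \citep{PRA}.

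By naming subformulas with existential variables that depend on all of $\bX$, we may take the matrix to be a set of clauses, none mentioning a variable twice. A clause with no existential literal makes $\Phi$ false, and in that case we output the three-vertex path of \S\ref{intro}. So assume every clause has one. Write $(y,b)\in c$ if clause $c$ contains the literal ``$y=b$.''

\paragraph{The graph $G_\Phi$.}
There is a vertex $A_y$ for each existential variable and a vertex $B_c$ for each clause. We call these \emph{selectors}. Each selector $W$ comes with vertices $R_W,E_W,U_W^0,U_W^1$. Further vertices are the members of $\bX$, a vertex $D$, and $S_y^0,S_y^1$ for each $y$. We set
\begin{align*}
I(R_W)&=\{E_W,U_W^0,U_W^1\},\\
I(A_y)&=\bX_y\cup\{D,E_{A_y},R_{A_y},S_y^0,S_y^1\},\\
I(B_c)&=\bX\cup\{D,E_{B_c},R_{B_c}\}\cup\textstyle\bigcup_{(y,b)\in c}\{A_y,S_y^b,E_{A_y},R_{A_y}\}.
\end{align*}
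The other vertices listed so far have no in-neighbors, and we call them \emph{roots}.

The intention is that, given $x$, the selector $A_y$ copies $S_y^{y(x)}$ and $B_c$ copies one of its $A_y$. The missing arc from $S_y^{1-b}$ to $B_c$ then says that $B_c$ has selected a true literal. The difficulty is that an arc asserts influence in only one context, whereas a selection must be made for every $x$. The remaining vertices enforce this.

A \emph{cube} is a partial assignment, identified with the set of its total extensions. We write cubes as lists of conditions. Let
\[
\alpha_W^b=(R_W=b,\ U_W^b=0),\qquad \beta_y^b=(\alpha_{A_y}^b,\ D=0,\ S_y^0=S_y^1=b).
\]
Let $\gamma_c$ consist of the conditions that falsify the universal literals of $c$, together with $\beta_y^b$ for all $(y,b)\in c$.

The remaining vertices are \emph{monitors}. Each has a cube and a set of \emph{targets}, and its in-neighbors are its targets and the variables of its cube. Monitors of the first kind, called \emph{probes}, have a single target. There is one probe for each of the following pairs, where $W$ ranges over selectors and $b$ over $\{0,1\}$:
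\[
\begin{array}{lll}
&\text{target}&\text{cube}\\ \hline
\text{(T1)}&R_W&(E_W=1)\\
\text{(T2)}&W&(\alpha_W^b,\ E_W=1)\\
\text{(T3)}&A_y&\beta_y^b\\
\text{(T4)}&B_c&(\alpha_{B_c}^b,\ \gamma_c,\ A_y=b\text{ for all $y$ occurring in $c$}).
\end{array}
\]

Call $D$, the members of $\bX$, and all $S_y^b$, $E_W$ and $R_W$ \emph{guards}. For each guard $Z$ there are three more monitors $K_Z^0,K_Z^1,K_Z^2$, called \emph{calibrators}. Their cubes are $(Z=0)$, $(Z=1)$, $(Z=0)$ respectively, except that for $Z=R_W$ they are $\alpha_W^0,\alpha_W^1,\alpha_W^0$. Their targets are as follows:
\begin{itemize}
\item for $K_Z^0$, all probes whose cube contains $Z=1$;
\item for $K_Z^1$, all probes whose cube contains $Z=0$, and also $K_Z^0$;
\item for $K_Z^2$, only $K_Z^1$.
\end{itemize}
This completes $G_\Phi$, which can be built in polynomial time. Every arc goes forward in the following list of eight levels: roots, the $R_W$, the $A_y$, the $B_c$, probes, the $K_Z^0$, the $K_Z^1$, the $K_Z^2$.

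\begin{lemma}\label{lem:true}
If $\Phi$ is true then $G_\Phi$ is closed.
\end{lemma}
\begin{proof}
Fix satisfying functions $y(x)$, and use the levels as times. Roots have constant equation $0$, and $R_W=\lnot E_W\land U_W^0\land U_W^1$. A monitor is $1$ iff its cube holds and all its targets are $1$. A selector $W$ has the equation
\[
W=\begin{cases}R_W,&E_W=1,\\ \bigwedge J_W,&E_W=0,\ D=1,\\ \mathrm{sel}_W,&E_W=0,\ D=0.\end{cases}
\]
Here $J_{A_y}=\bX_y\cup\{S_y^0,S_y^1\}$ and $J_{B_c}=\bX\cup\bigcup_{(y,b)\in c}\{A_y,S_y^b,E_{A_y}\}$. With $x$ the values of $\bX$, we let $\mathrm{sel}_{A_y}$ be $S_y^{y(x)}$. We let $\mathrm{sel}_{B_c}$ be $A_y$ for the first $(y,b)\in c$ with $y(x)=b$, and $0$ if there is none.

\emph{Every arc is an influence.} The equations of monitors and of the $R_W$ are conjunctions of literals, so all their in-neighbors are parents. For a selector $W$, clearly $R_W$, $E_W$ and the members of $J_W$ are parents. So is $D$, since $\mathrm{sel}_W$ can be $1$ while $\bigwedge J_W$ is $0$. For $A_y$, set only the selected one of $S_y^0,S_y^1$ to $1$. For $B_c$, falsify the universal literals and set all $A_y=1$ and all $E_{A_y}=0$. There remain the arcs $(R_{A_y},B_c)$. Hold $E_{B_c}$ at $0$, and hold $D$ and $J_{B_c}\setminus\{A_y\}$ at $1$. Then $B_c=A_y=R_{A_y}$.

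\emph{There is no other influence on a non-monitor.} By (P2) we need only consider vertices joined to it by a path of parents. A toggle of $U_W^b$ changes $R_W$ only if $E_W=0$, and then $W$ ignores $R_W$. No other selector reads $R_W$, so this toggle changes no selector.

The only remaining case is the effect on $B_c$ of toggling $S_y^{1-b}$, where $(y,b)\in c$. Among the parents of $B_c$ this can change only $A_y$. If it does, then $E_{A_y}=0$, so $\bigwedge J_{B_c}=0$ in both solutions. If moreover $D=0$, then $y(x)=1-b$, so $B_c$ does not select $A_y$. In no case does $B_c$ change.

\emph{There is no other influence on a monitor.} Let $Y$ be a monitor with cube $C$. We check two properties.

First, the equation of each variable of $C$ is constant on the part of $C$ at earlier levels. This is trivial for roots. Each condition $R_W=b$ comes with $U_W^b=0$, which gives $f_{R_W}=0$. Each condition on $A_y$ comes with some $\beta_y^b$, on which $f_{A_y}=b$.

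Second, the equation of each target of $Y$ is constant on $C$. Its value is $0$ in (T1), and $b$ in (T2) and (T3). It is also $b$ in (T4), since there $D=0$ and the universal literals are false, so some $A_y$ is selected. A target of a calibrator has a cube that conflicts with $C$, so its equation is $0$ on $C$.

Now suppose a toggle of some $X\ne Y$ changes $Y$, where $X$ is not an in-neighbor of $Y$. Then $C$ holds in one of the two solutions. By the first property and induction on levels, the toggle changes no variable of $C$, so $C$ holds in both. By the second property it changes no target. This contradicts (P2).
\end{proof}

\begin{lemma}\label{lem:closed}
If $G_\Phi$ is closed then $\Phi$ is true.
\end{lemma}
\begin{proof}
Take a model whose influence graph is $G_\Phi$. No target of a monitor has an arc to another in-neighbor of that monitor. Similarly, $R_W$ has no arc to an in-neighbor of $W$. So by (P2), each target is a parent of its monitor, and $R_W$ is a parent of $W$.

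\emph{Calibrators.} The only common in-neighbor of $K_Z^j$ and any one of its targets is $Z$. Indeed they have no target in common, and their cubes give $Z$ opposite values. When $Z=R_W$, one cube therefore mentions $U_W^0$ and the other $U_W^1$, and neither mentions both.

The equation of $K_Z^2$ is sensitive to $K_Z^1$ at some assignment. Interchanging the two values of a variable throughout a model preserves influence, so we may assume that $Z=0$ there. We do this for every guard. By Lem.~\ref{lem:excl}, the equation of $K_Z^1$ is constant on $(Z=0)$. It is thus sensitive to each of its targets somewhere in $(Z=1)$, so by Lem.~\ref{lem:excl} their equations are constant on $(Z=1)$. One of these targets is $K_Z^0$, and in the same way the targets of $K_Z^0$ have equations constant on $(Z=0)$.

\emph{Probes.} We have shown that if the cube of a probe contains $Z=b$ for a guard $Z$, then its equation is constant on $(Z=1-b)$. So each probe is sensitive to its target at an assignment that satisfies all the guard conditions of its cube. We apply Lem.~\ref{lem:excl} again, noting that no $U_W^b$ influences a selector, and obtain the following.
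\begin{itemize}
\item[$(*)$] In each of (T1)--(T4), the equation of the target is constant on a \emph{modified cube}. This consists of the guard conditions of the listed cube and, in (T4), some values for the $A_y$ with $y$ occurring in $c$.
\end{itemize}

\emph{Selectors.} Let $W$ be a selector. Since $R_W$ is influenced by $U_W^0$ and all its in-neighbors are roots, $U_W^0$ is a parent of $R_W$. By $(*)$ for (T1), $f_{R_W}$ is constant on $(E_W=1)$, so it is not constant on $(E_W=0)$. Now $I(R_W)\cap I(W)=\{E_W\}$, so Lem.~\ref{lem:excl} gives:
\begin{itemize}
\item[$(**)$] $f_W$ is not sensitive to $R_W$ anywhere in $(E_W=0)$.
\end{itemize}
It is therefore sensitive to $R_W$ somewhere in $(E_W=1)$. By $(*)$ for (T2), $f_W$ has a constant value $o_W^b$ on $(E_W=1,R_W=b)$, and so $o_W^0\ne o_W^1$. The modified cube of (T3) or (T4) with target $W$ and index $b$ contains $R_W=b$ and leaves $E_W$ free. It thus meets $(E_W=1,R_W=b)$, and the constant value of $f_W$ on it is also $o_W^b$.

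\emph{The satisfying functions.} Define $y(x)$ to be the $b$ for which $f_{A_y}=o_{A_y}^b$ when
\[
\bX=x,\qquad D=E_{A_y}=0,\qquad (S_y^0,S_y^1)=(0,1).
\]
By (P1) and $(**)$, this is well defined and depends only on $\bX_y$.

Let $x$ falsify the universal literals of a clause $c$. Fix an assignment in $\gamma_c$ with $\bX=x$ and all $E_W=0$, and let the $A_y$ with $y$ occurring in $c$ vary. By $(*)$ for (T4) and $(**)$, $f_{B_c}$ takes both values $o_{B_c}^0$ and $o_{B_c}^1$. So at one of these assignments, say $v$, it is sensitive to some $A_y$, where $(y,b)\in c$.

As $v$ lies in $\beta_y^b$, we have $f_{A_y}(v)=o_{A_y}^b$. Since $S_y^{1-b}\notin I(B_c)$, Lem.~\ref{lem:excl} shows that flipping $S_y^{1-b}$ leaves this value unchanged. The flip takes $(S_y^0,S_y^1)$ from $(b,b)$ to $(0,1)$. Hence $y(x)=b$, and $c$ is satisfied.
\end{proof}

To pass to $k>0$, we enlarge a graph so that all of its original arcs must lie in a single member of any small cover.

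\begin{lemma}\label{lem:lift}
Fix $q\ge2$. From a DAG $G$ one can compute in polynomial time a DAG $G^*$ such that $\rho(G^*)\le q$ iff $G$ is closed.
\end{lemma}
\begin{proof}
We use two fixed gadgets. Both rely on the existence of triangle-free graphs of arbitrarily large chromatic number.

The first is a triangle-free DAG $F$ with a distinguished source, such that the minimum number of colors leaving that source in an arc $q$-coloring is exactly $q-1$. To obtain it, take a triangle-free DAG that has no arc $q$-coloring (Lem.~\ref{lem:arc}(b)) and has as few arcs as possible. Delete an arc $(u,v)$ whose tail $u$ is a source. The result has an arc $q$-coloring. Every such coloring uses all $q$ colors on the arcs leaving $v$, since otherwise it would extend to $(u,v)$. In particular $v$ is now a source. Move the tails of the arcs leaving $v$ to fresh vertices, one at a time. This does not alter the set of arc colorings. The minimum number of colors leaving $v$ falls from $q$ to $0$ in steps of at most one, and we stop when it is $q-1$.

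The second is the usual equality gadget. Delete an edge from an edge-minimal triangle-free graph of chromatic number greater than $q$, and call its ends \emph{terminals}. The resulting graph $Q$ has a proper vertex $q$-coloring, and every such coloring gives the terminals the same color. Orient $Q$ acyclically with both terminals as sources.

To form $G^*$, add a vertex $O$ to $G$. For each non-source vertex $X$ of $G$, add a copy of $Q$ with terminals $X$ and $O$. Call $O$ and all vertices of these copies \emph{marked}. Give each marked vertex outside $G$ an incoming arc from a fresh source. Finally, attach a copy of $F$ to every marked vertex, by identifying that vertex with the distinguished source. The result is acyclic. No new arc enters a vertex of $G$ or lies in a triangle, and every marked vertex has an incoming arc.

Suppose $G^*$ is the union of the influence graphs $G_1,\dots,G_q$ of models $M_1,\dots,M_q$ on its vertices. Color each new arc with some $j$ such that it lies in $G_j$. By (P2) and Lem.~\ref{lem:excl}, its tail has a constant equation in $M_j$, so no arc of $G_j$ enters that tail. The new arcs therefore have an arc coloring, and at least $q-1$ colors leave each marked vertex $W$. Hence there is exactly one index $c(W)$ such that an arc of $G_{c(W)}$ enters $W$.

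An arc $(W,W')$ in a copy of $Q$ has color $c(W')$, so $c(W)\ne c(W')$. By the choice of $Q$, every non-source vertex $X$ of $G$ has $c(X)=c(O)$. All arcs of $G$ thus lie in $G_{c(O)}$. By (P1), the equations of the vertices of $G$ in $M_{c(O)}$ read only vertices of $G$. They form a model showing that $G$ is closed.

Conversely, let $G$ be the influence graph of a model $M$ on its vertices. Choose proper vertex $q$-colorings $c$ of the copies of $Q$, with $O$ and all terminals colored $1$. Give color $c(W)$ to each new arc entering a marked vertex $W$. Choose an arc coloring of the copy of $F$ at $W$ in which $c(W)$ does not leave $W$. Define $M_j$ by letting each new vertex be the disjunction of the tails of its incoming arcs of color $j$. The vertices of $G$ have their equations from $M$ if $j=1$, and are constant otherwise. The tail of every new arc of color $j$ is then constant in $M_j$. So the influence graph of $M_j$ consists of the new arcs of color $j$, together with $G$ if $j=1$. The union of these graphs is $G^*$.
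\end{proof}

\begin{theorem}\label{thm:nexp}
For every fixed $k\ge0$, deciding whether a DAG is $k$-realizable by a binary model is $\mathsf{NEXP}$-complete under polynomial-time many-one reductions.
\end{theorem}
\begin{proof}
For membership, guess an ordering and truth tables for the $n$ vertices and $k$ spare variables, and compute the solutions of all $3^{n+k}$ interventions. Hardness for $k=0$ is given by Lems.~\ref{lem:true} and \ref{lem:closed}. For $k\ge1$, apply Lem.~\ref{lem:lift} with $q=2^k$ and output $6^k$ disjoint copies of $G^*$. By Prop.~\ref{prop:switch}(b), this graph is $k$-realizable iff $G$ is closed.
\end{proof}

\begin{corollary}
For each fixed $k$, the class of $k$-realizable DAGs is in neither $\mathsf{NP}$ nor $\mathsf{coNP}$. In particular, no proof system with polynomial-time checkable proofs can refute exactly the $\delta_G$ for which $G$ is not $k$-realizable, and do so with proofs of polynomial length.
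\end{corollary}
\begin{proof}
Either membership would give $\mathsf{NEXP}=\mathsf{EXP}$. This class is closed under complement, so in both cases $\mathsf{NEXP}=\mathsf{NP}$. That contradicts the nondeterministic time hierarchy theorem \citep{SFM}.
\end{proof}

\subsection{Relation to Existing Work}

The closest earlier bounds that we know of are the $O(n^2)$ and $O(n^3)$ implicit in the proofs of \citet{II}. Our switches and chains of copies descend from their constructions. \citet{HP} axiomatize conditionals for more general models with infinitely many variables, in a language without a primitive influence relation. Over a finite signature, \citet{Halpern} treats influence as an abbreviation for a disjunction over all interventions. That disjunction is exponentially long, so Thm.~\ref{thm:nexp} is compatible with the $\mathsf{NP}$-completeness of conditional reasoning in recursive models.

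Axioms for causal irrelevance go back to \citet{GP}. \citet{Bonet} proves completeness theorems using direct sums of small models, indexed by the values of an exogenous variable. Prop.~\ref{prop:switch}(a) is the same operation with that variable written in binary. Accordingly, Thm.~\ref{thm:cover} can be read as a count of exogenous states. If influence may be witnessed in any such state, then $\frac12\log n+O(\log\log n)$ states are necessary and sufficient to obtain every DAG on $n$ binary endogenous variables.

\citet{EL} study the complexity of testing irrelevance in a given model, whereas in Thm.~\ref{thm:nexp} the model is unknown. $\mathsf{NEXP}$-complete satisfiability problems are known for probabilistic causal languages with a summation operator, at the counterfactual level \citep{Doerfler} and, given a causal diagram, at the interventional level \citep{Blaeser}. Thm.~\ref{thm:nexp} reaches the same complexity with conjunctions of influence atoms and their negations alone, once the number of spare variables is bounded.

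\section{Conclusion}

For binary models, the completeness of $\mathsf{AX}^+$ needs an unbounded supply of unmentioned variables, but one that grows only like $\log\log n$. Locality raises the requirement to about $n^2/2$. With any fixed supply, deciding which graphs are patterns of influence is $\mathsf{NEXP}$-complete, while in the open universe it is a test for cycles.

The binary alphabet is essential to Thms.~\ref{thm:cover}, \ref{thm:spare} and \ref{thm:nexp}. With three values every DAG is closed: let a variable be $1$ if some in-neighbor is $2$, and $0$ otherwise. Changing one variable then moves the others only between $0$ and $1$, which no equation notices.

Two questions remain open. Thm.~\ref{thm:spare} leaves two possible values for $s(n)$ when $\log\log n$ is very close to an integer, and we do not know exactly where the jumps occur. Nor do we know how the complexity of $k$-realizability falls as $k$ grows from a constant to $\log\log n$.

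\begin{thebibliography}{99}

\bibitem[Bl\"aser et al.(2025)]{Blaeser}
Bl\"aser, M., D\"orfler, J., Li\'skiewicz, M., and van der Zander, B. (2025). Probabilistic and causal satisfiability: Constraining the model. In \emph{Proc. ICALP}. arXiv:2504.19944.

\bibitem[Bonet(2001)]{Bonet}
Bonet, B. (2001). A calculus for causal relevance. In \emph{Proc. UAI}. arXiv:1301.2257.

\bibitem[Bongers et al.(2021)]{Bongers}
Bongers, S., Forr\'e, P., Peters, J., and Mooij, J.~M. (2021). Foundations of structural causal models with cycles and latent variables. \emph{Annals of Statistics}, 49(5):2885--2915.

\bibitem[D\"orfler et al.(2025)]{Doerfler}
D\"orfler, J., van der Zander, B., Bl\"aser, M., and Li\'skiewicz, M. (2025). From probability to counterfactuals: The increasing complexity of satisfiability in Pearl's causal hierarchy. In \emph{Proc. ICLR}. arXiv:2405.07373.

\bibitem[Eiter and Lukasiewicz(2002)]{EL}
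Eiter, T. and Lukasiewicz, T. (2002). Complexity results for structure-based causality. \emph{Artificial Intelligence}, 142(1):53--89.

\bibitem[Galles and Pearl(1997)]{GP}
Galles, D. and Pearl, J. (1997). Axioms of causal relevance. \emph{Artificial Intelligence}, 97:9--43.

\bibitem[Halpern(2000)]{Halpern}
Halpern, J.~Y. (2000). Axiomatizing causal reasoning. \emph{Journal of Artificial Intelligence Research}, 12:317--337.

\bibitem[Halpern and Peters(2022)]{HP}
Halpern, J.~Y. and Peters, S. (2022). Reasoning about causal models with infinitely many variables. In \emph{Proc. AAAI}. arXiv:2112.11362.

\bibitem[Harner and Entringer(1972)]{HE}
Harner, C.~C. and Entringer, R.~C. (1972). Arc colorings of digraphs. \emph{Journal of Combinatorial Theory, Series B}, 13(3):219--225.

\bibitem[Ibeling and Icard(2019)]{II}
Ibeling, D. and Icard, T. (2019). On open-universe causal reasoning. In \emph{Proc. UAI}. arXiv:1907.02170.

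\bibitem[Kim(1995)]{Kim}
Kim, J.~H. (1995). The Ramsey number $R(3,t)$ has order of magnitude $t^2/\log t$. \emph{Random Structures \& Algorithms}, 7(3):173--207.

\bibitem[Peterson et al.(2001)]{PRA}
Peterson, G., Reif, J., and Azhar, S. (2001). Lower bounds for multiplayer noncooperative games of incomplete information. \emph{Computers \& Mathematics with Applications}, 41:957--992.

\bibitem[Poljak and R\"odl(1981)]{PR}
Poljak, S. and R\"odl, V. (1981). On the arc-chromatic number of a digraph. \emph{Journal of Combinatorial Theory, Series B}, 31(2):190--198.

\bibitem[Seiferas et al.(1978)]{SFM}
Seiferas, J.~I., Fischer, M.~J., and Meyer, A.~R. (1978). Separating nondeterministic time complexity classes. \emph{Journal of the ACM}, 25(1):146--167.

\bibitem[Wigderson(1983)]{Wigderson}
Wigderson, A. (1983). Improving the performance guarantee for approximate graph coloring. \emph{Journal of the ACM}, 30(4):729--735.

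\end{thebibliography}

\end{document}
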